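\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{\mathscr F}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Brownian limit of progressive optimal control\\ for mean-field systems with random jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad A progressive control can react to a Poisson jump at the instant it occurs. We study what remains of this advantage when the jumps have rate $n$ and size $n^{-1/2}$, so that the noise becomes Brownian. The system is a forward mean-field equation with bounded Lipschitz data, and neither convexity nor nondegeneracy is assumed. We measure the reaction by the relative entropy between the laws of the action at and between jumps. If this information is limited to $R$ nats per unit time, the optimal costs converge, with error $O(n^{-1/6})$, to the value of a new diffusion control problem whose Hamiltonian contains the variance of the controlled noise coefficient. The same problem arises for Brownian noise with a vanishing look-ahead. The classical problem is recovered when $R\to0$. When information is free and $R\to\infty$, under a splitting and controllability assumption, part of the state becomes a control. For smooth data we prove a strengthened form of Peng's maximum principle which a classical optimal control must satisfy if the advantage is to disappear. Two explicit examples are given.

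\vspace{2mm}\noindent\textbf{Keywords.}\quad Progressive Structure, Mean-field Control, Random Jumps, Diffusion Approximation, Relative Entropy, Maximum Principle.

\section{Introduction}

The stochastic maximum principle is a basic tool for systems in which the control enters the noise coefficient. Peng \cite{Peng} proved it for diffusions with a general control domain by means of a second adjoint equation. Tang and Li \cite{TL} studied systems with random jumps and predictable controls. Buckdahn, Djehiche and Li \cite{BDL} extended Peng's principle to mean-field equations.

Song, Tang and Wu \cite{STW} introduced the progressive structure, in which the action at a jump time may depend on that jump. Bank and Besslich \cite{BB} modelled partial knowledge of a current jump by Meyer $\sigma$-fields. Chen, Du, Huang and Wu \cite{CDHW} treated mean-field forward-backward systems with impulses and mark-dependent controls. Their maximum principle has separate parts under two mutually singular measures, $\mu$ on the jumps and $\nu$ off them. They show by an example that progressive controls can cost strictly less than predictable ones, and they present their principle as an expression of the difference between jump noise and Brownian noise. Song and Wang \cite{SW} recently derived the corresponding Hamilton--Jacobi--Bellman (HJB) equation. They point out that the two structures are equivalent for continuous systems.

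Brownian motion is, however, a limit of compensated Poisson processes. For predictable controls the optimal costs pass to this limit; see Kushner \cite{Kushner} and Abeille, Bouchard and Croissant \cite{ABC}. This raises a question about the comparison made in \cite{CDHW}. Does the progressive advantage disappear as the noise becomes Brownian, and if it does not, which control problem is the limit? Extra drifts are known to occur in limits of stochastic integrals \cite{KP}, and control of the noise coefficient is known to degenerate when the whole noise path is given in advance \cite{DFG}. As far as we know, the limit of the progressive problem has not been identified.

We answer the question by comparing the laws of the action under $\mu$ and under $\nu$. They agree for a predictable control, and their relative entropy measures how much the control knows about the current jump. The critical amount is of order $1/n$ per jump. Entropy as a cost of information goes back to Kelly \cite{Kelly} and Sims \cite{Sims}; see also \cite{ADI} for enlarged filtrations and \cite{GZ} for information as a control variable. The passage from a Poisson entropy to a quadratic cost is familiar from moderate deviations \cite{BDG}. In our problem the law of the noise cannot be changed. Only its correlation with the action can, and this is what produces a variance.

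The main contributions, all for bounded Lipschitz data, are as follows.
\begin{itemize}
\item[(i)] For every finite information rate $R$ and every price $\kappa\ge0$ of information, we identify the limit problem and prove that the values converge with error $O(n^{-1/6})$ (Theorem \ref{main}). For $\kappa=0$ the classical Hamiltonian $\inf_u h(u)$ is replaced by
\[
\inf_{m\in\mathcal P(U)}\Big\{\int h\,\dd m-\sqrt{2R\,\Var_m(p\cdot\gamma)}\Big\},
\]
where $\gamma$ is the noise coefficient.
\item[(ii)] The same value is the limit, as $\delta\to0$, for a Brownian system whose controller receives information at rate $R$ about the next $\delta$ units of time (Theorem \ref{preview}). In this sense Brownian noise has a progressive structure of its own.
\item[(iii)] If information is free and its rate tends to infinity, or is unrestricted, we identify the limit under the splitting and controllability Assumption (H2) (Theorem \ref{infinite}).
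\item[(iv)] For smooth data, a classical optimal control can remain optimal at a rate $R>0$ and a price $\kappa>0$ only if Peng's inequality holds with the second adjoint process $P$ replaced by $P-pp^\top/\kappa$. For $\kappa=0$ it can remain optimal only if $p\cdot\gamma$ does not depend on the action (Theorem \ref{smp}). Without mean-field terms, and with a smooth value function and an attained Hamiltonian, we obtain a necessary and sufficient condition (Theorem \ref{iff}).
\end{itemize}
The error estimate uses Krylov's method of shaking the coefficients \cite{Krylov}, and a minimax argument carries it over to the mean-field problem. We do not claim that the exponent $1/6$ is optimal. The backward equation and the impulses of \cite{CDHW} are not included.

The paper is organized as follows. Section 2 gives notation and an entropy estimate. Section 3 states the control problems. Section 4 contains the estimates, and Section 5 the limit theorems. The maximum principle is proved in Section 6, and Section 7 gives two examples.

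\section{Preliminaries}

Fix $T>0$ and $x_0\in\R^d$. The action space $U$ and the mark space $\cE$ are nonempty standard Borel spaces, and $\lambda$ is a finite measure on $\cE$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathsf H=L^2(\lambda)$. The inner product acts componentwise on vector-valued functions. A white noise on $\cE$ is a cylindrical Wiener process on $\mathsf H$, written $W(\dd t,\dd e)$. For finite $\cE$ it is a finite-dimensional Brownian motion. White noise on $\cE\times[0,1]$ is defined in the same way with the measure $\lambda(\dd e)\dd r$. Filtrations satisfy the usual conditions.

Let $m\in\mathcal P(U)$, let $\pi=(\pi_e)$ be a probability kernel from $\cE$ to $U$, and let $\zeta(u,e)$ be bounded and Borel. With $\operatorname{Ent}$ denoting relative entropy, set
\begin{gather*}
I_n(m,\pi)=n\int_\cE \operatorname{Ent}(\pi_e\,|\,m)\lambda(\dd e),\qquad
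\Theta_n(m,\pi;\zeta)=\sqrt n\int_\cE\int_U\zeta(u,e)(\pi_e-m)(\dd u)\lambda(\dd e),\\
\Var_m\zeta=\int_U\Big\|\zeta(u,\cdot)-\int_U\zeta(u',\cdot)m(\dd u')\Big\|^2m(\dd u).
\end{gather*}
The Pinsker and Cauchy--Schwarz inequalities give
\begin{equation}\label{pinsker}
|\Theta_n(m,\pi;\zeta)|\le\|\zeta\|_\infty\sqrt{2\lambda(\cE)I_n(m,\pi)}.
\end{equation}
We need a sharper form, uniform in $m$. Part (i) is a form of Bernstein's inequality. The proof is in Appendix A.

\begin{lemma}\label{entropy}
Let $\zeta$ be real-valued, $c=2\|\zeta\|_\infty$ and $0\le i<\infty$.

{\rm(i)} If $I_n(m,\pi)\le i$, then $|\Theta_n(m,\pi;\zeta)|\le\sqrt{2i\Var_m\zeta}+ci/\sqrt n$.

{\rm(ii)} There is $\pi$ with $I_n(m,\pi)\le i$ and $\Theta_n(m,\pi;\zeta)\le-\sqrt{2i\Var_m\zeta}+2ci/\sqrt n$.
\end{lemma}

\section{Statement of the problem}

The following assumption is in force throughout.

\medskip\noindent\textbf{Assumption (H1).} The $\R^d$-valued functions $b(x,\bar x,u)$, $\gamma(x,\bar x,u,e)$ and the real functions $l(x,\bar x,u)$, $g(x,\bar x)$ are bounded and Borel. They are Lipschitz in $(x,\bar x)\in\R^{2d}$, uniformly in $(u,e)$.

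\medskip
We fix a price $\kappa\ge0$. In each problem the filtered probability space is part of the control, and $X_0=x_0$. Noises and controls are defined for all $t\ge0$, although only $[0,T]$ matters.

\subsection*{Progressive controls}
Let $n\ge1$, and let $N$ be a Poisson random measure, relative to the filtration, with intensity $n\,\dd t\,\lambda(\dd e)\dd r$ and mark space $\cE\times[0,1]$. The coordinate $r$ serves for randomization. A control is a pair $a=(\alpha,u)$ of predictable $U$-valued fields $\alpha_t(r)$ and $u_t(e,r)$, called its continuous part and its jump part. The state satisfies
\begin{equation}\label{poisson}
\begin{aligned}
\dd X_t={}&\int_0^1\Big\{b(X_t,EX_t,\alpha_t(r))-\sqrt n\int_\cE\gamma(X_t,EX_t,\alpha_t(r),e)\lambda(\dd e)\Big\}\dd r\,\dd t\\
&+\frac1{\sqrt n}\int_{\cE\times[0,1]}\gamma(X_{t-},EX_t,u_t(e,r),e)N(\dd t,\dd e,\dd r).
\end{aligned}
\end{equation}
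Let $m_t$ and $\pi_{t,e}$ be the laws of $\alpha_t(\cdot)$ and $u_t(e,\cdot)$ under Lebesgue measure. Every pair $(m,\pi)$ can be represented in this way, since $U$ is standard Borel. The information rate is $i_t=I_n(m_t,\pi_t)$, and the cost is
\begin{equation}\label{cost}
J(a)=E\Big[\int_0^T\Big\{\int_0^1l(X_t,EX_t,\alpha_t(r))\dd r+\kappa i_t\Big\}\dd t+g(X_T,EX_T)\Big].
\end{equation}

\noindent\textbf{Problem (P$_n$).} Find $V_n(R)=\inf J$ over the class $\cA_n(R)$ of controls with $i_t\le R$.

\medskip
When $\kappa=0$ we also allow $R=\infty$. Then there is no constraint and the term $\kappa i_t$ is absent.

\begin{remark}
The field equal to $u$ on the atoms of $N$ and to $\alpha$ elsewhere is a mark-dependent progressive control as in \cite{CDHW}. It equals $u$ under the measure $\mu=\mathbb P(\dd\omega)N(\dd t,\dd e,\dd r)$, and $\alpha$ under $\nu=\mathbb P(\dd\omega)\,n\,\dd t\,\lambda(\dd e)\dd r$. The compensating term in \eqref{poisson} is an ordinary drift, so it uses the continuous part. Thus $\gamma$ is the coefficient of $N$ in \cite{CDHW}, and not that of their progressively compensated integral. For countable $\cE$, a continuous part depending on $e$ is covered by replacing $U$ with $U^\cE$.
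\end{remark}

\subsection*{The limit problem}
Let $B$ be a white noise on $\cE\times[0,1]$, relative to the filtration. A control is a pair $a=(\alpha,\theta)$ of predictable fields $\alpha_t(r)\in U$ and $\theta_t(r)\in\mathsf H$ such that
\begin{equation}\label{center}
\int_0^1\theta_t(r)\dd r=0,\qquad i_t:=\frac12\int_0^1\|\theta_t(r)\|^2\dd r\le R<\infty.
\end{equation}
The state satisfies
\begin{equation}\label{limit}
\begin{aligned}
\dd X_t={}&\int_0^1\big\{b(X_t,EX_t,\alpha_t(r))+\langle\gamma(X_t,EX_t,\alpha_t(r),\cdot),\theta_t(r)\rangle\big\}\dd r\,\dd t\\
&+\int_{\cE\times[0,1]}\gamma(X_t,EX_t,\alpha_t(r),e)B(\dd t,\dd e,\dd r).
\end{aligned}
\end{equation}

\noindent\textbf{Problem (P).} Find the infimum $V(R)$ of \eqref{cost} over this class, denoted by $\cA(R)$.

\medskip
One may think of $r$ as a signal and of $\theta_t(r)$ as the drift of the noise given that signal. The first condition in \eqref{center} says that the noise as a whole has no drift. For $\theta=0$, \eqref{limit} is the usual relaxed equation driven by a martingale measure \cite{EM}.

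We call a control \emph{ordinary} if it is a single predictable $U$-valued process $u_t$. This means $\alpha_t(r)=u_t(e,r)=u_t$ in (P$_n$), and $\alpha_t(r)=u_t$, $\theta=0$ in (P). In the latter case \eqref{limit} is the classical equation
\begin{equation}\label{classical}
\dd X_t=b(X_t,EX_t,u_t)\dd t+\int_\cE\gamma(X_t,EX_t,u_t,e)W(\dd t,\dd e),
\end{equation}
with $W(\dd t,\dd e)=B(\dd t,\dd e,[0,1])$.

For $p\in\R^d$ and a symmetric matrix $M$, omit the arguments $(x,\bar x)$ and put
\begin{equation}\label{hz}
h(u)=l(u)+p\cdot b(u)+\frac12\int_\cE\gamma(u,e)^\top M\gamma(u,e)\lambda(\dd e),\qquad \zeta(u,e)=p\cdot\gamma(u,e).
\end{equation}
The Hamiltonian of (P) is
\begin{equation}\label{ham}
\cH_R(x,\bar x,p,M)=\inf_{m\in\mathcal P(U),\ 0\le i\le R}\Big\{\int_Uh\,\dd m+\kappa i-\sqrt{2i\Var_m\zeta}\Big\}.
\end{equation}
Thus $\cH_0=\inf_uh(u)$. If $\kappa>0$ and $\Var_m\zeta\le2\kappa^2R$, the infimum over $i$ equals $\int h\,\dd m-\Var_m\zeta/(2\kappa)$.

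\subsection*{Brownian noise with a short look-ahead}
Let $0<\delta\le1$, and let $\F_t$ be trivial for $t<0$. A $\delta$-anticipating control consists of a white noise $\widetilde W$ on $\cE$ relative to $(\F_t)$, predictable processes $u_t\in U$ and $\theta_t\in\mathsf H$, and a continuous adapted solution of \eqref{classical} with
\[
W(\dd t,\dd e)=\widetilde W(\dd t,\dd e)+\theta_t(e)\lambda(\dd e)\dd t .
\]
We require that
\begin{itemize}
\item $W$ has the law of a white noise, and its increments after $t+\delta$ are independent of $\F_t$, for all $t$;
\item $\frac12E[\|\theta_t\|^2\mid\F_{t-\delta}]\le R$ for a.e.\ $t$.
\end{itemize}
Here $\theta$ is the information drift of $W$. Half its squared norm is the usual information rate of an enlarged filtration \cite{ADI}. The cost is \eqref{cost} with $\alpha_t(r)=u_t$ and $i_t=\frac12\|\theta_t\|^2$.

\medskip\noindent\textbf{Problem (P$^\delta$).} Find $V^\delta(R)=\inf J$ over the $\delta$-anticipating controls.

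\section{Estimates}

In this section $R<\infty$. A \emph{regular class} is one of the following:
\begin{itemize}
\item[(a)] $\cA_n(R)$ or $\cA(R)$;
\item[(b)] the ordinary controls of (P$_n$) or of (P), in which case we put $R=0$;
\item[(c)] the \emph{block class} with bound $\Lambda$. It consists of the data $(\widetilde W,u,\theta)$ such that $\|\theta_t\|\le\Lambda$, $W$ has the law of a white noise, and for every integer $k\ge0$ the increments of $W$ after $k\delta$ are independent of $\F_{k\delta-}$ and $\frac12E[\|\theta_t\|^2\mid\F_{k\delta-}]\le R$ for a.e.\ $t\in(k\delta,(k+1)\delta)$.
\end{itemize}
Block controls, with their states, are $\delta$-anticipating. Below, $C$ and $K$ depend only on the constants in (H1), on $d,T,\lambda(\cE),\kappa$, on an upper bound for $R$, and in case (c) on $\Lambda$. They do not depend on $n$ or $\delta$.

In every problem the state equation has the form
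\[
\dd X_t=\beta(X_t,EX_t,a_t)\dd t+\dd\mathcal M_t
\]
with a martingale $\mathcal M$. In (P$_n$) the drift is $\beta=\int b\,\dd m+\Theta_n(m,\pi;\gamma)$. In a regular class, $\beta$ is bounded by $C$ and is $C$-Lipschitz in $(x,\bar x)$; for (P$_n$) this follows from \eqref{pinsker}. The It\^o isometry gives the corresponding bounds for $\mathcal M$, since the factor $n^{-1}$ cancels the intensity $n$. Hence the state equation has a unique solution, and the usual $L^2$ stability estimates hold with constant $C$.

In all three problems $t\mapsto EX_t$ is Lipschitz with constant $C_0=\|b\|_\infty+\|\gamma\|_\infty\sqrt{2R\lambda(\cE)}$. We call any $C_0$-Lipschitz path $\bar x$ with $\bar x_0=x_0$ a \emph{flow}.

We first remove the mean-field term. Let $(\cdot,\cdot)_*$ and $|\cdot|_*$ be the inner product and norm of $L^2([0,T];\R^d)$ for Lebesgue measure plus a unit mass at $T$. Fix a flow $\bar x$ and an element $\eta$ of this space, and put $G_t=\eta_T+\int_t^T\eta_s\dd s$. Write $\ell(x,\bar x,a)$ for the running cost in \eqref{cost}. In the \emph{frozen problem}, $EX_t$ is replaced by $\bar x_t$ in the state equation, and the running and terminal costs are
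\[
L(t,x,a)=\ell(x,\bar x_t,a)+G_t\cdot\beta(x,\bar x_t,a),\qquad
\bar g(x)=g(x,\bar x_T)+(\eta,x_0-\bar x)_* .
\]
Denote its state and cost from $(0,x_0)$ by $\bar X$ and $J^{\bar x,\eta}(a)$. Denote its value function by $v^{\bar x,\eta}(t,x)$, or simply $v$. Controls starting at time $t$ are time translates of those starting at $0$. Fubini's theorem gives
\begin{equation}\label{frozen}
J^{\bar x,\eta}(a)=J^{\bar x,0}(a)+(\eta,E\bar X-\bar x)_* .
\end{equation}
In particular, in each of the three problems,
\begin{equation}\label{own}
J^{\bar x,\eta}(a)=J(a)\quad\text{for all }\eta,\quad\text{if $\bar x$ is the mean of the state of $a$.}
\end{equation}

\begin{lemma}\label{minimax}
There is $K$ such that, for each regular class and each flow $\bar x$,
\[
\inf_aJ(a)\le\sup_{|\eta|_*\le K}v^{\bar x,\eta}(0,x_0).
\]
\end{lemma}
\begin{proof}
Let $X$ and $\bar X$ be the true and frozen states of the same control. Then
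\[
E|X_t-\bar X_t|^2\le C\int_0^t\big(E|X_s-\bar X_s|^2+|E\bar X_s-\bar x_s|^2\big)\dd s .
\]
Gronwall's inequality and (H1) give $J(a)\le J^{\bar x,0}(a)+K|E\bar X-\bar x|_*$. By \eqref{frozen}, the right side equals $\sup_{|\eta|_*\le K}J^{\bar x,\eta}(a)$.

The set of pairs $(J^{\bar x,0}(a),E\bar X)$ is convex. Indeed, we can put two controls on a product space and choose between them by a coin tossed at time $0$, and the result belongs to the class. The ball $|\eta|_*\le K$ is weakly compact. The expression \eqref{frozen} is affine and continuous in the pair, and affine and weakly continuous in $\eta$. Sion's minimax theorem \cite{Sion} therefore allows us to exchange the infimum and the supremum.
\end{proof}

From now on $|\eta|_*\le K$. Then $G$ is bounded and $\frac12$-H\"older. Hence in a regular class the frozen data are bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$, uniformly in $(\bar x,\eta)$ and in the control. The next lemma is proved by Krylov's method in Appendix B.

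\begin{lemma}\label{smooth}
For each regular class, each frozen problem and each $\eps\in(0,1]$, there is a smooth function $\phi$ on $[0,T]\times\R^d$ such that
\begin{equation}\label{bounds}
|\phi-v|\le C\eps,\qquad|\partial_t^jD^k\phi|\le C\eps^{1-2j-k}\quad(1\le2j+k\le4),
\end{equation}
and, for every control of the class with frozen state started at $(t,x)$,
\begin{equation}\label{sub}
\phi(t,x)\le E\Big[\int_t^{t'}L(s,\bar X_s,a_s)\dd s+\phi(t',\bar X_{t'})\Big],\qquad t<t'\le T.
\end{equation}
In case {\rm(c)} we require $t'=t+\delta$. Inequality \eqref{sub} also holds with $v$ in place of $\phi$.
\end{lemma}

In cases (a) and (b), let $\cL^a$ be the generator of the frozen state for a constant control $a$.

\begin{lemma}\label{consistent}
For the Brownian classes in {\rm(a)} and {\rm(b)}, and any $\phi$ of class $C^2$ in $x$,
\begin{equation}\label{cons}
\inf_a\{\cL^a\phi+L(t,x,a)\}=\cH_R(x,\bar x_t,D\phi+G_t,D^2\phi).
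\end{equation}
For the Poisson classes, if $\phi$ satisfies the derivative bounds in \eqref{bounds}, the two sides differ by at most $Cn^{-1/2}\eps^{-2}$.
\end{lemma}
\begin{proof}
Use \eqref{hz} with $p=D\phi+G_t$ and $M=D^2\phi$. In the Brownian case,
\[
\cL^a\phi+L=\int h\,\dd m+\kappa i+\int_0^1\langle\zeta(\alpha(r)),\theta(r)\rangle\dd r .
\]
By \eqref{center} we may subtract $\int\zeta\,\dd m$ from $\zeta$. The last integral is then at least $-\sqrt{2i\Var_m\zeta}$. Equality holds when $\theta$ is a negative multiple of $\zeta(\alpha)-\int\zeta\,\dd m$. If the variance vanishes, $\theta=0$ is optimal. This proves \eqref{cons}.

In the Poisson case,
\[
\cL^a\phi=\beta\cdot D\phi+n\int_\cE\int_U\Big\{\phi\Big(t,x+\frac\gamma{\sqrt n}\Big)-\phi(t,x)-\frac{\gamma\cdot D\phi}{\sqrt n}\Big\}\pi_e(\dd u)\lambda(\dd e).
\]
Taylor's formula replaces the last term by $\frac12\iint\gamma^\top M\gamma\,\dd\pi_e\,\dd\lambda$, with error $Cn^{-1/2}\eps^{-2}$. By \eqref{pinsker}, replacing $\pi_e$ by $m$ here costs $Cn^{-1/2}\eps^{-1}$. Thus
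\[
\cL^a\phi+L=\int h\,\dd m+\kappa I_n(m,\pi)+\Theta_n(m,\pi;\zeta)+O(n^{-1/2}\eps^{-2}).
\]
Since $\|\zeta\|_\infty\le C$ and $\kappa\ge0$, the two parts of Lemma \ref{entropy} give the two required inequalities. For the classes in (b), use the same formulas and $\cH_0=\inf_uh(u)$.
\end{proof}

\section{The limit theorems}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumption {\rm(H1)} hold and let $R_0<\infty$. There is $C$ such that, for $n\ge1$ and $0\le R'\le R\le R_0$,
\[
|V_n(R)-V(R)|\le Cn^{-1/6},\qquad 0\le V(R')-V(R)\le C\big(\sqrt R-\sqrt{R'}\big).
\]
If only ordinary controls are admitted, $V(0)$ is unchanged and $V_n(0)$ changes by at most $Cn^{-1/6}$. In particular, $V_n(R_n)\to V(R)$ whenever $R_n\to R<\infty$, and for $R=0$ the limit is the classical value.
\end{theorem}
\begin{proof}
Take two classes from (a) and (b) with the same $R$. Let $a$ be a control in the second class, and let $\bar x$ be the mean of its state. Fix $|\eta|_*\le K$. Let $v$ be the frozen value of the first class, and let $\phi$ be given by Lemma \ref{smooth}.

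Apply \eqref{sub} to constant controls, divide by $t'-t$, and let $t'\downarrow t$. This gives $\partial_t\phi+\cL^{a'}\phi+L\ge0$ for every constant control $a'$ of the first class. By Lemma \ref{consistent},
\[
\partial_t\phi+\cL^{a'}\phi+L\ge-Cn^{-1/2}\eps^{-2}
\]
for every constant control $a'$ of the second class. It\^o's formula along the state of $a$, together with \eqref{own} and \eqref{bounds}, yields
\[
J(a)=J^{\bar x,\eta}(a)\ge v^{\bar x,\eta}(0,x_0)-C\eps-Cn^{-1/2}\eps^{-2}.
\]
Take the supremum over $\eta$, apply Lemma \ref{minimax} to the first class, and take the infimum over $a$. The roles of the classes can be exchanged, so their values differ by at most $C\eps+Cn^{-1/2}\eps^{-2}$. Choose $\eps=n^{-1/6}$. If both classes are Brownian, the second error term is absent and we let $\eps\to0$.

Finally, $V$ is nonincreasing. For $R>0$, multiplying $\theta$ by $\sqrt{R'/R}$ maps $\cA(R)$ into $\cA(R')$. This does not increase $i_t$, and it changes the drift by at most $C(\sqrt R-\sqrt{R'})$. The stability estimate gives the remaining bound.
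\end{proof}

The limit has the following HJB characterization, in the form used by Fleming and Vermes \cite{FV}.

\begin{corollary}\label{hjb}
Let Assumption {\rm(H1)} hold, with data independent of $\bar x$. The value function $v_R(t,x)$ of {\rm(P)} is the supremum of all $\phi\in C_b^{1,2}$ satisfying
\[
\partial_t\phi+\cH_R(x,D\phi,D^2\phi)\ge0,\qquad\phi(T,\cdot)\le g .
\]
\end{corollary}
\begin{proof}
Take $\eta=0$. By \eqref{cons} and It\^o's formula, each such $\phi$ is at most $v_R$. As in the preceding proof, the function of Lemma \ref{smooth}, lowered by $C\eps$, satisfies both inequalities. It is within $2C\eps$ of $v_R$.
\end{proof}

Next we show that (P) can be reached without any jumps.

\begin{theorem}\label{preview}
Let Assumption {\rm(H1)} hold and let $R<\infty$. Then $V^\delta(R)\to V(R)$ as $\delta\to0$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $a$ be a $\delta$-anticipating control with state $X$ and mean $\bar x$. Fix $|\eta|_*\le K$, and let $\phi$ be given by Lemma \ref{smooth} for $\cA(R)$. As above, $\partial_t\phi+\cH_R\ge0$, with the arguments in \eqref{cons}. With $h$ and $\zeta$ evaluated at these arguments, put
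\begin{equation}\label{F}
F(t,x,u,\vartheta)=\partial_t\phi+h(u)+\langle\zeta(u),\vartheta\rangle+\tfrac\kappa2\|\vartheta\|^2 .
\end{equation}
It\^o's formula and \eqref{own} give
\[
J(a)\ge v^{\bar x,\eta}(0,x_0)-C\eps+E\int_0^TF(t,X_t,u_t,\theta_t)\dd t .
\]
The function $F$ is Lipschitz in $x$ with constant $C\eps^{-2}(1+\|\vartheta\|)$. Since $E\|\theta_t\|^2\le2R$, we have $E|X_t-X_{(t-2\delta)^+}|^2\le C\delta$. We may therefore replace $X_t$ by $X_{(t-2\delta)^+}$ in the last integral, with error $C\eps^{-2}\sqrt\delta$.

The increments of both $W$ and $\widetilde W$ after $s+\delta$ have zero conditional mean given $\F_s$. Hence $E[\theta_t\mid\F_s]=0$ for a.e.\ $t>s+\delta$. Using rational $s$, we obtain $E[\theta_t\mid\F_{t-2\delta}]=0$ for a.e.\ $t$.

Now condition on $\F_{t-2\delta}$. Let $m$ be the conditional law of $u_t$, and let $i\le R$ be the conditional mean of $\frac12\|\theta_t\|^2$. Since $\theta_t$ is conditionally centred, the conditional mean of $\langle\zeta(u_t),\theta_t\rangle$ is at least $-\sqrt{2i\Var_m\zeta}$. So the conditional mean of $F$ is at least $\partial_t\phi+\cH_R\ge0$. Taking $\eps=\delta^{1/6}$ and using Lemma \ref{minimax}, we get
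\[
V^\delta(R)\ge V(R)-C\delta^{1/6}.
\]

\emph{Construction on one block.} Let $(\alpha,\theta)$ be a constant control of (P) with $\|\theta(r)\|\le\Lambda$. On $[t,t+\delta]$ take a uniform variable $S$ on $[0,1]$, known at time $t$, and an independent white noise $\widetilde W$. Define
\[
O(\dd s,\dd e)=\widetilde W(\dd s,\dd e)+\theta(S)(e)\lambda(\dd e)\dd s .
\]
Let $c_s$ be a predictable version of the conditional mean of $\theta(S)$ given $O$ up to time $s$. The innovation process
\[
W(\dd s,\dd e)=\widetilde W(\dd s,\dd e)+(\theta(S)-c_s)(e)\lambda(\dd e)\dd s
\]
is a martingale in the filtration of $O$. By L\'evy's theorem it is a white noise. Its information drift $\theta(S)-c_s$ is bounded by $2\Lambda$, and $E\|\theta(S)-c_s\|^2\le E\|\theta(S)\|^2\le2R$. Use the action $\alpha(S)$, and zero information drift after $t+\delta$. This defines a block control with bound $2\Lambda$.

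By Girsanov's theorem, the law of $(S,O)$ has entropy at most $R\delta$ relative to the law under which $O$ is a white noise independent of $S$. Under the latter law $\langle\theta(S),c_s\rangle$ has mean zero, by \eqref{center}. Pinsker's inequality gives
\begin{equation}\label{filter}
E\|c_s\|^2=E\langle\theta(S),c_s\rangle\le\Lambda^2\sqrt{2R\delta}.
\end{equation}

\emph{Upper bound.} Given a control in $\cA(R)$, replace $\theta$ by $\theta\mathbf 1_{\{\|\theta\|\le\Lambda/2\}}$ minus its integral over $r$. This does not increase $i_t$, and it changes $\theta_t$ by at most $8R/\Lambda$ in $L^1([0,1];\mathsf H)$. The cost increases by at most $C/\Lambda$, with $C$ independent of $\Lambda$. So it suffices to prove $\limsup_{\delta\to0}V^\delta(R)\le J(a)$ for each $a\in\cA(R)$ with $\|\theta\|\le\Lambda$.

Let $\bar x$ be the mean of the state of $a$. Take $K$, $v$ and $\phi$ for the block class with bound $2\Lambda$, and define $F$ by \eqref{F}. Apply \eqref{sub} to the block control just constructed from a constant pair $(\alpha,\theta)$. For $t\le T-\delta$, It\^o's formula gives
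\[
0\le\frac1\delta E\int_t^{t+\delta}F(s,\bar X_s,\alpha(S),\theta(S)-c_s)\dd s
\le\int_0^1F(t,x,\alpha(r),\theta(r))\dd r+C_{\Lambda,\eps}\delta^{1/4}.
\]
The second inequality uses \eqref{bounds}, \eqref{filter}, the H\"older continuity of the data in time, and $E|\bar X_s-x|\le C_\Lambda\sqrt\delta$. The last integral equals $\partial_t\phi+\cL^{(\alpha,\theta)}\phi+L$ for (P). On $[T-\delta,T]$ this expression is bounded by $C_{\Lambda,\eps}$. It\^o's formula along the state of $a$ now gives
\[
v^{\bar x,\eta}(0,x_0)\le J(a)+C_\Lambda\eps+C_{\Lambda,\eps}\delta^{1/4},
\]
uniformly in $|\eta|_*\le K$. By Lemma \ref{minimax}, the right side also bounds $V^\delta(R)$. Let $\delta\to0$ and then $\eps\to0$.
\end{proof}

It remains to treat large information rates. Write $x=(x',x'')\in\R^{d'}\times\R^{d''}$, where either dimension may be zero, and split $b$ and $\gamma$ accordingly.

\medskip\noindent\textbf{Assumption (H2).}
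\begin{itemize}
\item The data depend on $\bar x$ only through $\bar x'$, and $\gamma'$ does not depend on $u$.
\item For every $\bar x'$ and $x$, the points reached from $x$ by composing finitely many flows of the vector fields
\begin{equation}\label{fields}
Z=\langle\gamma(\cdot,\bar x',u_1,\cdot)-\gamma(\cdot,\bar x',u_2,\cdot),\vartheta\rangle,\qquad u_1,u_2\in U,\ \vartheta\in\mathsf H,
\end{equation}
are dense in $\{x'\}\times\R^{d''}$.
\end{itemize}
For smooth fields, the second condition holds if they are bracket generating on each fibre, by the Chow--Rashevskii theorem.

The \emph{reduced system} has state $x'$, action $(u,z)\in U\times\R^{d''}$, data $b',\gamma',l$ evaluated at $x''=z$, and terminal cost $\inf_zg(x',z,\bar x')$. It satisfies (H1). Let $V^\flat$ be its classical value, that is, its value in (P) for $R=0$.

\begin{theorem}\label{infinite}
Let Assumptions {\rm(H1)} and {\rm(H2)} hold, and let $\kappa=0$. Then $V_n(R_n)\to V^\flat$ for every sequence $R_n\to\infty$, including $R_n\equiv\infty$. Moreover, $V(R)\to V^\flat$ as $R\to\infty$.
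\end{theorem}
\begin{proof}
Take any control of (P$_n$). Since $\gamma'$ does not depend on $u$, the component $X'$ is the state of the reduced Poisson system with both parts of the control equal to $(\alpha_t(r),X''_{t-})$. This control has information rate zero. Theorem \ref{main} for the reduced system gives $V_n(\infty)\ge V^\flat-Cn^{-1/6}$. Also $\limsup_nV_n(R_n)\le V(R)$ for every finite $R$. It is therefore enough to show $\inf_RV(R)\le V^\flat$.

By Theorem \ref{main}, there is a nearly optimal ordinary control $(u_t,z_t)$ of the reduced Brownian system. Its cost is continuous under convergence of $z$ in $\dd t\times\dd\mathbb P$-measure. So we may take $z$ to be a predictable step process on a dyadic grid, with finitely many values. For a dyadic time $s$ near $T$, replace $z$ on $(s,T]$ by a finitely valued $\F_s$-measurable variable which nearly minimizes, in expectation, $g$ at the state and mean of time $s$. The state moves by $O(\sqrt{T-s})$ in $L^2$ after $s$. Hence, with $Y$ the resulting state, we may assume that
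\begin{equation}\label{target}
E\Big[\int_0^Tl(Y_t,z_t,EY_t,u_t)\dd t+g(Y_T,z_T,EY_T)\Big]
\end{equation}
is as close to $V^\flat$ as we wish.

We now make $X''$ follow $z$ in (P). For a field $Z$ in \eqref{fields}, take $(\alpha,\theta)=(u_1,2\vartheta/\tau)$ for $r\le\frac12$ and $(u_2,-2\vartheta/\tau)$ for $r>\frac12$. This adds the drift $Z/\tau$. It adds nothing to the equation of $X'$, so $EX'$ changes by $O(\tau)$ in time $\tau$. Rescale time and apply Gronwall's inequality. As $\tau\to0$, the state after time $\tau$ converges in $L^2$ to the time-one flow of $Z$, with $\bar x'$ the current mean, uniformly in the starting point. The same holds for a finite composition of flows.

Refine the grid to a dyadic mesh $\varrho<1$, and construct the control successively on its intervals. At a grid point, choose a closed ball containing the current state with probability at least $1-\varrho$. By (H2), continuity of the flows and compactness, finitely many compositions suffice to bring the $x''$-component of each point of the ball within $\varrho$ of any prescribed value of $z$. Run the appropriate composition in total time at most $\varrho^2$, so quickly that afterwards $|X''-z|\le2\varrho$ with probability at least $1-2\varrho$. For the rest of the interval use the ordinary control $u_t$. During that time $X''$ moves by $O(\sqrt\varrho)$ in $L^2$.

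The resulting control has bounded $\theta$, so it belongs to some $\cA(R)$. As $\varrho\to0$, the steering periods have total length $O(\varrho)$, $X''-z\to0$ in measure, and $X''_T-z_T\to0$ in probability. The process $X'$ solves the reduced equation with control $(\alpha,X'')$, and the stability constants of that equation do not depend on $R$. Hence $X'\to Y$ in $L^2$, uniformly in time, and the cost converges to \eqref{target}.
\end{proof}

For $d'=0$ the limit is $T\inf l+\inf g$: the controller can place the state wherever it likes.

\section{Adjoint equations and the maximum principle}

We now ask when $V(R)<V(0)$.

\medskip\noindent\textbf{Assumption (H3).} The data are twice differentiable in $(x,\bar x)$. Their second derivatives are bounded and Lipschitz in $(x,\bar x)$, uniformly in $(u,e)$.

\medskip
Let $\hat u$ be an ordinary control attaining $V(0)$, with state $\hat X$ given by \eqref{classical}. Put
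\[
H(t,x,\bar x,u)=l(x,\bar x,u)+p_t\cdot b(x,\bar x,u)+\int_\cE q_t(e)\cdot\gamma(x,\bar x,u,e)\lambda(\dd e).
\]
We use the classical adjoint equations \cite{Peng,BDL}, with derivatives evaluated at $(\hat X_t,E\hat X_t,\hat u_t)$:
\begin{align*}
\dd p_t&=-(H_x+E[H_{\bar x}])\dd t+\int_\cE q_tW(\dd t,\dd e)+\dd M^1_t,\qquad p_T=g_x+E[g_{\bar x}],\\
\dd P_t&=-\Big\{b_x^\top P_t+P_tb_x+\int_\cE(\gamma_x^\top P_t\gamma_x+\gamma_x^\top Q_t+Q_t\gamma_x)\lambda(\dd e)+H_{xx}\Big\}\dd t\\
&\quad+\int_\cE Q_tW(\dd t,\dd e)+\dd M^2_t,\qquad P_T=g_{xx}.
\end{align*}
The martingales $M^1,M^2$ start at zero and are orthogonal to $W$. They vanish if the filtration is generated by $W$. These linear equations have unique square integrable solutions, by the usual contraction argument. Let $\Delta$ denote the change of a coefficient when $\hat u_t$ is replaced by $u$, and set
\[
\mathcal S_t(u)=\Delta H_t(u)+\frac12\int_\cE\Delta\gamma_t(u)^\top P_t\,\Delta\gamma_t(u)\lambda(\dd e).
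\]
Peng's inequality is $\mathcal S_t(u)\ge0$.

\begin{theorem}\label{smp}
Let Assumptions {\rm(H1)} and {\rm(H3)} hold, and let the ordinary control $\hat u$ attain $V(0)$. If $V(R)=V(0)$ for some $R>0$, then for every $u\in U$,
\begin{equation}\label{mp}
2\kappa\,\mathcal S_t(u)\ge\|p_t\cdot\Delta\gamma_t(u)\|^2,\qquad\dd t\times\dd\mathbb P\text{-a.e.}
\end{equation}
For $\kappa>0$ this is Peng's inequality with $P_t$ replaced by $P_t-p_tp_t^\top/\kappa$.
\end{theorem}
\begin{proof}
Enlarge the space by an independent white noise $B^0$ on $\cE\times[0,1]$. Then
\[
B(\dd t,\dd e,\dd r)=B^0(\dd t,\dd e,\dd r)+\{W(\dd t,\dd e)-B^0(\dd t,\dd e,[0,1])\}\dd r
\]
is a white noise whose integral over $r$ is $W$. Its integral over $r\in[0,\eps]$ is $\eps W+\sqrt{\eps(1-\eps)}\,W'$, where $W'$ is a white noise independent of the original space.

Fix $u\in U$, $\vartheta\in\mathsf H$ and a predictable set $A$. On $A$ take $\alpha_t(r)=u$ for $r\le\eps$, $\alpha_t(r)=\hat u_t$ for $r>\eps$, and $\theta_t(r)=(\mathbf 1_{\{r\le\eps\}}-\eps)\vartheta$. Off $A$ use $\hat u$. The information rate is $\frac12\eps(1-\eps)\|\vartheta\|^2\mathbf 1_A$, so this control $a^\eps$ belongs to $\cA(R)$ for small $\eps$. Its state satisfies
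\begin{align*}
\dd X_t={}&\big\{b(\hat u_t)+\eps\mathbf 1_A\Delta b+\eps(1-\eps)\mathbf 1_A\langle\Delta\gamma,\vartheta\rangle\big\}\dd t\\
&+\int_\cE\{\gamma(\hat u_t)+\eps\mathbf 1_A\Delta\gamma\}W(\dd t,\dd e)+\sqrt{\eps(1-\eps)}\int_\cE\mathbf 1_A\Delta\gamma\,W'(\dd t,\dd e),
\end{align*}
with coefficients evaluated at $(X_t,EX_t)$. Introduce the variational equation, with coefficients along $\hat X$,
\[
\dd Y_t=b_xY_t\,\dd t+\int_\cE\gamma_xY_t\,W(\dd t,\dd e)+\int_\cE\mathbf 1_A\Delta\gamma\,W'(\dd t,\dd e),\qquad Y_0=0 .
\]
Replacing $W'$ by $-W'$ changes the sign of $Y$ and preserves its law. Hence $EY_t=0$.

Let $\xi=X-\hat X$. The standard estimates give $\xi=O(\sqrt\eps)$ in $L^k$ for every finite $k$, uniformly in $t$. Because $EY=0$, the difference $\xi-\sqrt\eps Y$ solves the linearized mean-field equation, with forcing terms bounded by $C(\eps+|\xi|^2+|E\xi|^2)$. Therefore
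\begin{equation}\label{expand}
\xi=\sqrt\eps\,Y+O(\eps)\ \text{ in every }L^k,\qquad E\xi=O(\eps).
\end{equation}
It\^o's formula for $p_t\cdot\xi_t$ gives
\begin{align*}
J(a^\eps)-J(\hat u)={}&E\Big[\int_0^T\mathcal R^H_t\dd t+\mathcal R^g\Big]\\
&+\eps E\int_0^T\mathbf 1_A\Big\{\Delta H_t(u)+\langle p_t\cdot\Delta\gamma_t(u),\vartheta\rangle+\frac\kappa2\|\vartheta\|^2\Big\}\dd t+o(\eps).
\end{align*}
Here $\mathcal R^H$ and $\mathcal R^g$ are the first-order Taylor remainders of $H(t,\cdot,\cdot,\hat u_t)$ and $g$ for the increment $(\xi,E\xi)$. By (H3), \eqref{expand} and the square integrability of $(p,q)$, the first expectation is
\[
\frac\eps2E\Big[\int_0^TY_t^\top H_{xx}Y_t\,\dd t+Y_T^\top g_{xx}Y_T\Big]+o(\eps).
\]
By It\^o's formula for $Y_t^\top P_tY_t$, this equals $\frac\eps2E\int_0^T\int_\cE\mathbf 1_A\Delta\gamma^\top P_t\Delta\gamma\,\lambda(\dd e)\dd t+o(\eps)$.

By assumption $J(a^\eps)\ge J(\hat u)$. Divide by $\eps$ and let $\eps\to0$. Since $A$ is arbitrary,
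\[
\mathcal S_t(u)+\langle p_t\cdot\Delta\gamma_t(u),\vartheta\rangle+\frac\kappa2\|\vartheta\|^2\ge0\qquad\text{a.e.}
\]
This holds simultaneously for $\vartheta$ in a countable dense set, hence for all $\vartheta$. If $\kappa>0$, minimizing over $\vartheta$ gives \eqref{mp}. If $\kappa=0$, the linear term must vanish, which is again \eqref{mp}.
\end{proof}

Theorems \ref{main} and \ref{smp}, with the monotonicity of $V_n$, give the following.

\begin{corollary}
Let Assumptions {\rm(H1)} and {\rm(H3)} hold, let $\kappa=0$, and let the ordinary control $\hat u$ attain $V(0)$. If $p_t\cdot\Delta\gamma_t(u)\ne0$ in $\mathsf H$ on a set of positive measure for some $u$, then
\[
\liminf_{n\to\infty}\{V_n(0)-V_n(R)\}>0\qquad\text{for every }R\in(0,\infty].
\]
\end{corollary}

Next we give a condition which is also sufficient.

\begin{theorem}\label{iff}
Let Assumption {\rm(H1)} hold, with data independent of $\bar x$, and let $0<R<\infty$. Suppose that the classical value function $v_0$ is a $C_b^{1,2}$ solution of $\partial_tv_0+\cH_0=0$. Evaluate \eqref{hz} at $p=Dv_0$, $M=D^2v_0$, and suppose that $h$ attains its minimum at a point $\hat u(t,x)$. Then $v_R\equiv v_0$ if and only if
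\begin{equation}\label{criterion}
2\kappa\{h(u)-h(\hat u)\}\ge\|\zeta(u)-\zeta(\hat u)\|^2\qquad\text{for all }t<T,\ x\in\R^d,\ u\in U.
\end{equation}
\end{theorem}
\begin{proof}
Suppose \eqref{criterion} holds, and put $s=\int(h-h(\hat u))\dd m\ge0$. Then $\Var_m\zeta\le2\kappa s$, and so
\[
s+\kappa i-\sqrt{2i\Var_m\zeta}\ge(\sqrt s-\sqrt{\kappa i})^2\ge0 .
\]
Thus $\cH_R=\cH_0$ along $v_0$. Corollary \ref{hjb} gives $v_0\le v_R$, and the reverse inequality is trivial.

Conversely, suppose $v_R=v_0$. Inequality \eqref{sub} for $v_R$ gives $\partial_tv_0+\cL^av_0+\ell\ge0$ for all constant controls in $\cA(R)$. Use the two-action control from the proof of Theorem \ref{smp}, subtract $\partial_tv_0+h(\hat u)=0$, divide by $\eps$, and let $\eps\to0$. We obtain
\[
h(u)-h(\hat u)+\langle\zeta(u)-\zeta(\hat u),\vartheta\rangle+\tfrac\kappa2\|\vartheta\|^2\ge0
\]
for all $\vartheta\in\mathsf H$, which implies \eqref{criterion}.
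\end{proof}

Condition \eqref{criterion} does not involve $R$. In this setting, either every finite positive information rate lowers the value function somewhere, or none does.

\section{Two examples}

In both examples $d=1$, $l=0$, and $\cE$ is a single point of mass one.

First let $U=\{-1,1\}$, $b=0$ and $\gamma=u$. In the classical problem $X-x_0$ is a Brownian motion for every control, so the control is useless. In (P), the drift $\int_0^1\alpha\theta\,\dd r$ has modulus at most $\sqrt{2i}$. Take $\alpha=\pm1$ on the two halves of $[0,1]$ and $\theta=c\alpha$. This gives the drift $c$ at information rate $c^2/2$. In (P$_n$) it corresponds to a fair choice of sign between jumps, and to choosing $+1$ with probability $\frac12(1+c/\sqrt n)$ at a jump.

For $x_0=T=1$, $\kappa=0$ and $g=\min(\bar x^2,1)$, we obtain
\[
V_n(0)=1\ \text{ for all }n,\qquad\lim_{n\to\infty}V_n(R)=\big((1-\sqrt{2R})^+\big)^2 .
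\]
So the square root in Theorem \ref{main} cannot be improved.

If instead $\kappa>0$ and $g=g(x)\in C_b^2$ with $|g'|\le\kappa\sqrt{2R}$, consider
\[
v(t,x)=-\kappa\log E\exp\{-g(x+W_{T-t})/\kappa\}.
\]
It satisfies $|v_x|\le\kappa\sqrt{2R}$ and $v_t+\frac12v_{xx}-v_x^2/(2\kappa)=0$, which is the equation $v_t+\cH_R=0$. Corollary \ref{hjb} gives $v\le v_R$, and the Lipschitz feedback $c=-v_x/\kappa$ attains $v$. Hence $v_R=v$. By Jensen's inequality, $V(R)<V(0)$ unless $g$ is constant.

The second example is logarithmic investment. Let $U=[u^*-k,u^*+k]$, $b=u^*u-u^2/2$, $\gamma=u$ and $0<R\le k^2/2$. Let $g=g(\bar x)$ be smooth with compact support, and equal to $-\bar x$ near $[x_0-C_0T,x_0+C_0T]$. By \eqref{center}, the drift in (P) is
\[
\frac{(u^*)^2}2+i-\frac12\int_0^1(\alpha(r)-u^*-\theta(r))^2\dd r .
\]
The integral vanishes for $\theta=\pm\sqrt{2i}$ and $\alpha=u^*+\theta$. Therefore
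\[
V(R)=V(0)-(1-\kappa)^+RT .
\]
Each nat is worth one unit of logarithmic wealth, as in Kelly's theorem \cite{Kelly}. Here $\hat u=u^*$, $p=-1$, $q=P=0$ and $\mathcal S_t(u)=(u-u^*)^2/2$. Condition \eqref{mp} reads $\kappa\ge1$, so the constant in Theorem \ref{smp} is sharp.

\section{Conclusion}

For forward mean-field systems with bounded Lipschitz data, the Brownian limit of the progressive structure is governed by the information used per unit time. A vanishing rate gives the classical problem. A finite rate gives Problem (P), which is also the limit of a short look-ahead on Brownian noise. Free information at a diverging rate gives, under (H2), a reduced problem in which part of the state is a control. For smooth data, the advantage over a classical optimal control persists whenever the slack in Peng's inequality is too small to satisfy \eqref{mp}.

\appendix
\section{Proof of Lemma \ref{entropy}}

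Let $\xi(u,e)=\zeta(u,e)-\int\zeta(u',e)m(\dd u')$, so that $|\xi|\le c$. Put $s^2=\Var_m\zeta$ and $j=i/n$. For $|y|<1$, Taylor expansion gives
\[
e^y-1-y\le\frac{y^2}{2(1-|y|)},\qquad(1+y)\log(1+y)-y\le\frac{y^2}{2(1-|y|)}.
\]

(i) Let $t>0$ with $ct<1$. The entropy inequality gives $t\int\xi\,\dd\pi_e\le\operatorname{Ent}(\pi_e|m)+\log\int e^{t\xi}\dd m$. Use the first bound and integrate over $e$ to obtain
\[
n^{-1/2}\Theta_n(m,\pi;\zeta)\le\frac jt+\frac{ts^2}{2(1-ct)}.
\]
With $1/t=c+k$ and $k>0$, the right side is $cj+kj+s^2/(2k)$. Its infimum is $cj+s\sqrt{2j}$. The same argument applies to $-\zeta$.

(ii) If $s=0$, take $\pi_e=m$. Otherwise put $t_0=\sqrt{2j}/s$, $t=t_0/(1+ct_0)$ and $\pi_e=(1-t\xi(\cdot,e))m$. These are probability measures because $ct<1$. The second bound gives
\[
I_n(m,\pi)\le\frac{nt^2s^2}{2(1-ct)}\le\frac{nt_0^2s^2}2=i .
\]
Finally, $-\Theta_n(m,\pi;\zeta)=\sqrt n\,ts^2\ge\sqrt n\,(t_0-ct_0^2)s^2=s\sqrt{2i}-2ci/\sqrt n$. \qed

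\section{Proof of Lemma \ref{smooth}}

Extend $\bar x$ and $G$ by their endpoint values outside $[0,T]$. Add to the control a predictable pair $(\tau_s,y_s)$ with $|\tau_s|\le\eps^2$ and $|y_s|\le\eps$. At time $s$, evaluate the frozen coefficients and $L$ at $(s+\tau_s,\bar X_{s-}+y_s)$. Keep the terminal cost $\bar g$. Let $w(t,x)$, $-1\le t\le T$, be the value of this enlarged problem.

The $L^2$ stability estimate shows that $|w-v|\le C\eps$ on $[0,T]\times\R^d$, and that the cost of each fixed control is $C$-Lipschitz in $x$. Translating a control from initial time $t$ to $t'$ changes the data by $C|t-t'|^{1/2}$ and the length of the horizon by $|t-t'|$. Hence
\begin{equation}\label{holder}
|w(t,x)-w(t',x')|\le C(|x-x'|+|t-t'|^{1/2}).
\end{equation}

We claim that $w$ satisfies \eqref{sub} for every enlarged control. Partition $\R^d$ into cubes of diameter $\varrho$. For the centre of each cube choose a $\varrho$-optimal control starting at $t'$. Place these controls and the given one on a product space. Use the given noise and control up to $t'$. Afterwards use the noise and control belonging to the cube containing $\bar X_{t'}$, which equals $\bar X_{t'-}$ a.s. From $t'$ on, the filtration is generated by $\F_{t'-}$ and the filtrations of the new factors.

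The choice of cube is independent of the new factors, so the joined control belongs to the same class. In case (c) this uses $t'=t+\delta$, which makes the grids agree. The cost of the joined control exceeds the right side of \eqref{sub}, written for $w$, by at most $C\varrho$. Letting $\varrho\to0$ proves the claim. The same argument without $(\tau,y)$ proves \eqref{sub} for $v$.

Let $\rho$ be a smooth probability density with compact support in $(0,1)\times\{|y|<1\}$, and put
\[
\phi(t,x)=\int w(t-\eps^2\sigma,x-\eps z)\rho(\sigma,z)\,\dd\sigma\,\dd z .
\]
The bounds \eqref{bounds} follow from \eqref{holder} and $|w-v|\le C\eps$. Take a control of the original class, with frozen state $\bar X$ started at $(t,x)$. For a constant pair $(\tau,y)$, the process $s\mapsto\bar X_{s+\tau}-y$ is a state of the enlarged problem started at $(t-\tau,x-y)$. The claim therefore gives
\[
w(t-\tau,x-y)\le E\Big[\int_t^{t'}L(s,\bar X_s,a_s)\dd s+w(t'-\tau,\bar X_{t'}-y)\Big].
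\]
Put $(\tau,y)=(\eps^2\sigma,\eps z)$ and integrate against $\rho$ to obtain \eqref{sub}. \qed

\begin{thebibliography}{99}
\bibitem{Peng} S. Peng. A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.}, 28:966--979, 1990.
\bibitem{TL} S. Tang and X. Li. Necessary conditions for optimal control of stochastic systems with random jumps. \emph{SIAM J. Control Optim.}, 32:1447--1475, 1994.
\bibitem{BDL} R. Buckdahn, B. Djehiche and J. Li. A general stochastic maximum principle for SDEs of mean-field type. \emph{Appl. Math. Optim.}, 64:197--216, 2011.
\bibitem{STW} Y. Song, S. Tang and Z. Wu. The maximum principle for progressive optimal stochastic control problems with random jumps. \emph{SIAM J. Control Optim.}, 58:2171--2187, 2020.
\bibitem{BB} P. Bank and D. Besslich. Modelling information flows by Meyer-$\sigma$-fields in the singular stochastic control problem of irreversible investment. \emph{Ann. Appl. Probab.}, 30:2923--2962, 2020.
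\bibitem{CDHW} T. Chen, K. Du, Z. Huang and Z. Wu. A maximum principle for progressive optimal control of mean-field forward-backward stochastic system involving random jumps and impulse controls. arXiv preprint, May 2023.
\bibitem{SW} Y. Song and H. Wang. Dynamic programming and Hamilton--Jacobi--Bellman equations for stochastic control with jumps under progressive controls. arXiv:2612.42042.
\bibitem{Kushner} H. J. Kushner. \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}. Birkh\"auser, 1990.
\bibitem{ABC} M. Abeille, B. Bouchard and L. Croissant. Diffusive limit approximation of pure-jump optimal stochastic control problems. \emph{J. Optim. Theory Appl.}, 196:147--176, 2023.
\bibitem{KP} T. G. Kurtz and P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.}, 19:1035--1070, 1991.
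\bibitem{DFG} J. Diehl, P. K. Friz and P. Gassiat. Stochastic control with rough paths. \emph{Appl. Math. Optim.}, 75:285--315, 2017.
\bibitem{Kelly} J. L. Kelly. A new interpretation of information rate. \emph{Bell System Tech. J.}, 35:917--926, 1956.
\bibitem{Sims} C. A. Sims. Implications of rational inattention. \emph{J. Monetary Econ.}, 50:665--690, 2003.
\bibitem{ADI} S. Ankirchner, S. Dereich and P. Imkeller. The Shannon information of filtrations and the additional logarithmic utility of insiders. \emph{Ann. Probab.}, 34:743--778, 2006.
\bibitem{GZ} Z. Gu and J. Zhang. On information controls. arXiv:2602.07318.
\bibitem{BDG} A. Budhiraja, P. Dupuis and A. Ganguly. Moderate deviation principles for stochastic differential equations with jumps. \emph{Ann. Probab.}, 44:1723--1775, 2016.
\bibitem{Krylov} N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4, paper 2, 1999.
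\bibitem{EM} N. El Karoui and S. M\'el\'eard. Martingale measures and stochastic calculus. \emph{Probab. Theory Related Fields}, 84:83--101, 1990.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.
\bibitem{FV} W. H. Fleming and D. Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.}, 27:1136--1155, 1989.
\end{thebibliography}

\end{document}
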